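# Short Proofs for Two-Stage Robust Network Flow and Design

Claude

*Autonomous unpublished manuscript*

Atamtürk and Zhang (2007) characterize by cut inequalities the first-stage decisions of a single-commodity network that can be completed to a feasible flow for every demand in a compact uncertainty set. We prove their theorem, in full generality, from one extremal choice: take the second-stage flow that minimizes the sum of the squared node imbalances. The nodes left short, if there are any, then form a violated cut. The proof needs no duality theorem, residual graph, augmenting path, or induction.

We also give a shorter proof that separating these inequalities is $\mathcal{NP}$-hard on bipartite second-stage graphs, for both cardinality-restricted and budget uncertainty. The reduction has one first-stage variable, and it shows that merely deciding whether some inequality is violated is $\mathcal{NP}$-hard.

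*Subject classifications:* networks/graphs: theory; programming: robust optimization.

## 1. Introduction

We revisit the two-stage robust network model of Atamtürk and Zhang (2007). Capacities, together with the flows on a set $A$ of arcs, are fixed while the demand is unknown. Flows on the remaining arcs $B$ may depend on the demand. Their main theorem (Theorem 4 there, Theorem 2 here) says that a first-stage decision is robust exactly when each node set can receive its own worst-case demand. Their companion result (Theorem 5 there, Theorem 3 here) says that these conditions are hard to separate. We give self-contained proofs of both.

For a single demand vector, the main theorem is the feasibility theorem of Gale (1957) and Hoffman (1960). All of the difficulty lies in that case, so we do not cite it, or the max-flow min-cut theorem, in our proofs. The earlier arguments known to us are of four kinds.

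1. Atamtürk and Zhang (2007) use the Farkas Lemma and a description of the extreme rays of the dual cone.
2. The classical argument adds a source and a sink and applies the max-flow min-cut theorem (Gale 1957, Ford and Fulkerson 1962).
3. Inductive arguments uncross tight sets (see Frank 2011) or, for integral data, use the theory of jump systems (Li and DeVos 2026).
4. The shortest argument we know, given for circulations by Schrijver (2003, Theorem 11.2), starts from a flow of least total absolute imbalance. It builds the residual graph, shows by augmentation that no path leads from a surplus to a deficit, and obtains the cut as a reachable set.

Our proof is closest to the fourth. It keeps the extremal choice and the final summation over a cut, and it removes the three steps in between. Once the imbalances are squared, their signs define the cut, and it is enough to vary the flow on one arc.

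Squaring imbalances is an established idea. Fujishige (1980, 1984) shows that the signs of the minimum-norm base identify a minimizer of a submodular function, and we borrow this principle. Koepke and Meila (2013) discuss its relation to network flows. Quadratic potentials also drive the multicommodity flow methods of Awerbuch and Leighton (1993) and Liu (2021), and McCormick (1997) gives cut characterizations for several notions of least infeasible flow. Our contribution is to use the principle as the entire proof. We minimize over arc flows directly, so we need neither submodularity nor the identification of bases with flows, which is itself Gale's theorem.

Hardness results for related robust problems appear in Chekuri et al. (2007), Minoux (2010), and Poss et al. (2026). Kim et al. (2026) use a clique reduction with budgeted uncertainty in an evacuation model. Like Atamtürk and Zhang, we start from `CLIQUE` and use the vertex-edge incidence graph. We reverse its arcs, so that each edge gives one unit to one of its ends, as in the flow model of degree-constrained orientations (cf. Hakimi 1965). The reduction then comes down to a count of degrees.

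In §2, we fix notation and state the result for flows. In §3, we prove the main theorem and deduce the flow version. In §4, we treat separation, and §5 concludes.

**Introductory Example.** A path on three nodes shows what squaring accomplishes.

**Example 1.** A first-stage arc brings 4 units into node 1. The second-stage arcs $(12)$ and $(23)$ have capacities 2 and 5, and the demand is $d=(0,0,4)$. Let $r_i$ be the demand of node $i$ minus its net inflow.

The flow $(x_{12},x_{23})=(2,2)$ minimizes $\sum_i|r_i|$ and gives $r=(-2,0,2)$. Only node 3 is short, but the cut around it is not violated, because $5\geqslant 4$. A search is still needed to find the bottleneck.

The minimizer of $\sum_i r_i^2$ is $(2,3)$, which gives $r=(-2,1,1)$. The short nodes are now $\{2,3\}$, and their cut is violated, because $2<4$.

## 2. Robust Network Flow

We keep the notation of Atamtürk and Zhang (2007). The arcs of a finite directed graph $G=(V,E)$ are partitioned into $A$ and $B$. For $S\subseteq V$, the arcs *entering* $S$ form $\delta^+(S)$ and those *leaving* $S$ form $\delta^-(S)$. A subscript $A$ or $B$ restricts an arc set or a vector to that stage. For a vector $v$, the sum of its entries over $T$ is written $v(T)$. As in their paper, an arc may be exogenous, with one end outside $V$.

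The uncertainty set $\mathcal U\subset\mathbb R^V$ is nonempty and compact, and a negative demand is a supply. Put $\zeta_S:=\max\{d(S): d\in\mathcal U\}$ and

$$\mathcal P_d:=\{x\in\mathbb R_+^E:\ x(\delta^+(i))-x(\delta^-(i))\geqslant d_i\ \text{ for all } i\in V\}.$$

**Definition 1.** A vector $x_A$ belongs to $\mathcal P(A)$ if for every $d\in\mathcal U$ there is an $x_B$ with $(x_A,x_B)\in\mathcal P_d$.

**Definition 2.** A set $S\subseteq V$ is *weak* if no arc of $B$ enters it.

**Theorem 1** (Atamtürk and Zhang 2007, Theorem 1). *A vector $x_A\in\mathbb R_+^A$ belongs to $\mathcal P(A)$ if and only if*

$$x_A(\delta_A^+(S))-x_A(\delta_A^-(S))\geqslant\zeta_S\quad\text{for all weak } S\subseteq V.\tag{1}$$

We derive this from the design theorem at the end of §3.

## 3. Robust Network Design

Let $u\in\mathbb R_+^E$, let $\circ$ denote the entrywise product, and put

$$\mathcal Q_d:=\{(x,y)\in\mathcal P_d\times\mathbb Z_+^E:\ x\leqslant u\circ y\}.$$

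A pair $(x_A,y)$ belongs to $\mathcal Q(A)$ if for every $d\in\mathcal U$ there is an $x_B$ with $(x_A,x_B,y)\in\mathcal Q_d$.

**Theorem 2** (Atamtürk and Zhang 2007, Theorem 4). *A pair $(x_A,y)\in\mathbb R_+^A\times\mathbb Z_+^E$ with $x_A\leqslant u_A\circ y_A$ belongs to $\mathcal Q(A)$ if and only if*

$$x_A(\delta_A^+(S))+(u_B\circ y_B)(\delta_B^+(S))-x_A(\delta_A^-(S))\geqslant\zeta_S\quad\text{for all } S\subseteq V.\tag{2}$$

**Proof.** Write $z=u_B\circ y_B$, and let $L(S)$ be the left side of (2). Fix $d\in\mathcal U$. For $\mathbf 0\leqslant x_B\leqslant z$, let

$$r_i:=d_i-x(\delta^+(i))+x(\delta^-(i)),\qquad i\in V,$$

so that $(x,y)\in\mathcal Q_d$ exactly when $r\leqslant\mathbf 0$. Summing over $S$ cancels the arcs inside $S$ and gives

$$r(S)=d(S)-L(S)+(z-x_B)(\delta_B^+(S))+x_B(\delta_B^-(S)).\tag{3}$$

The last two terms are nonnegative, so $r\leqslant\mathbf 0$ implies $d(S)\leqslant L(S)$. As $d$ is arbitrary, (2) is necessary.

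Now assume (2). Choose $x_B$ in the compact box $[\mathbf 0,z]$ to minimize $\sum_{i\in V}r_i^2$, and let

$$S:=\{i\in V:\ r_i>0\}.$$

The derivative of the objective with respect to the flow on an arc $(ij)\in B$ is $2(r_i-r_j)$, where $r$ is read as $0$ at an end outside $V$. If the arc enters $S$, the derivative is negative, so $x_{ij}=z_{ij}$. If the arc leaves $S$, the derivative is positive, so $x_{ij}=0$. The last two terms of (3) therefore vanish, and

$$r(S)=d(S)-L(S)\leqslant 0.$$

Every term of $r(S)$ is positive, so $S$ is empty. Hence $r\leqslant\mathbf 0$. $\square$

**Proof of Theorem 1.** Let $x\in\mathcal P_d$ and let $S$ be weak. Summing the node constraints over $S$ gives

$$d(S)\leqslant x(\delta^+(S))-x(\delta^-(S))\leqslant x_A(\delta_A^+(S))-x_A(\delta_A^-(S)).$$

Thus (1) is necessary.

Conversely, assume (1). Set $y=\mathbf 1$ and give every arc the capacity $M:=x_A(A)+\max_S\zeta_S$. Because $\zeta_\varnothing=0$, the vector $x_A$ respects these capacities. For weak $S$, inequality (2) is (1). For any other $S$, its left side is at least $M-x_A(A)\geqslant\zeta_S$. Theorem 2 gives $(x_A,\mathbf 1)\in\mathcal Q(A)$, and hence $x_A\in\mathcal P(A)$. $\square$

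**Remark 1.** Theorem 2 also holds when some entries of $z$ are infinite. If such an arc enters $S$, then (2) is trivial, and it remains true when the infinite entries are replaced by $M$. For every other $S$, neither (2) nor (3) involves those entries.

**Remark 2.** The least-squares flow may be fractional even for integral data. Flows are continuous variables in this model, so nothing in Theorem 2 is lost. The proof does not, however, give the additional integrality statement that augmenting paths provide.

## 4. Separation Complexity

The separation problem $\mathrm{SP}_{\mathcal P}$ asks for the least slack $\varsigma$ among inequalities (1) at a given $x_A\geqslant\mathbf 0$. By Theorem 1, $\varsigma<0$ exactly when $x_A\notin\mathcal P(A)$. The problem $\mathrm{SP}_{\mathcal Q}$ is defined in the same way from (2).

Atamtürk and Zhang consider two subsets of the box $\bar d-h\leqslant d\leqslant\bar d+h$:

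1. The *cardinality-restricted* set $\mathcal U_C$ (Bertsimas and Sim 2003) consists of the points that differ from $\bar d$ in at most $\Gamma$ coordinates.
2. The *budget* set $\mathcal U_B$ consists of the points with $\sum_i\pi_id_i\leqslant\pi_o$.

The next two statements contain their Theorem 5 and Corollaries 6 and 7. The only outside result we use is the $\mathcal{NP}$-completeness of `CLIQUE` (Garey and Johnson 1979): given a simple graph $H$ and an integer $k$, decide whether $H$ has $k$ pairwise adjacent vertices.

**Theorem 3.** *For $\mathcal U_C$, it is $\mathcal{NP}$-hard to decide whether $\varsigma<0$ in $\mathrm{SP}_{\mathcal P}$, even if $(V,B)$ is bipartite and $|A|=1$.*

**Proof.** Let $H=(W,F)$ and $k$ be an instance of `CLIQUE`. We may assume that $k\geqslant2$ and that $H$ has no isolated vertex. For $T\subseteq W$, let $e(T)$ be the number of edges with both ends in $T$.

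Take $V=\{0\}\cup F\cup W$. Second-stage arcs run from each edge $f\in F$ to its two ends, and from node $0$ to each vertex of $W$. Thus $(V,B)$ is bipartite. The only first-stage arc $a$ is exogenous and enters node $0$. The demand is fixed at $0$ for node $0$ and at $-1$ for each $f\in F$. For $v\in W$, put $\bar d_v=0$ and $h_v=\deg v$, and let $\Gamma=k$.

**Claim.** *$x_a\in\mathcal P(A)$ if and only if $x_a\geqslant e(T)$ for all $T\subseteq W$ with $|T|\leqslant k$.*

For such a set $T$, let $d^T\in\mathcal U_C$ be the demand in which each $v\in T$ asks for $\deg v$ and the rest of $W$ asks for nothing. Every $d\in\mathcal U_C$ is bounded above by some $d^T$, so only these demands matter.

To meet $d^T$, the vertices of $T$ must receive $\sum_{v\in T}\deg v$ units. The edges meeting $T$ hold only $\sum_{v\in T}\deg v-e(T)$ units, so node $0$ must provide at least $e(T)$. That amount suffices: each edge meeting $T$ sends its unit to one end in $T$, and if its other end is also in $T$, node $0$ sends a unit there. This proves the claim.

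A set of at most $k$ vertices spans at least $\binom k2$ edges exactly when it is a $k$-clique. Hence $x_a=\binom k2-1$ lies outside $\mathcal P(A)$ if and only if $H$ has a $k$-clique. $\square$

**Corollary 4.** *Theorem 3 also holds for $\mathrm{SP}_{\mathcal Q}$, and it holds for both problems with $\mathcal U_B$ in place of $\mathcal U_C$.*

**Proof.** Neither $x_a=\binom k2-1$ nor any arc flow constructed above exceeds $k^2$. Setting $y=\mathbf 1$ and giving every arc capacity $k^2$ therefore leaves the answer unchanged. By Theorem 2, this settles $\mathrm{SP}_{\mathcal Q}$ for $\mathcal U_C$.

For $\mathcal U_B$, keep the fixed demands and give them weight $\pi_i=0$. For $v\in W$, put $\bar d_v=h_v=(\deg v)/2$ and $\pi_v=1/\deg v$, and let $\pi_o=k$. Then $d_v=t_v\deg v$, where $t\in[0,1]^W$ and $t(W)\leqslant k$. Over either uncertainty set, $d(S)$ is maximized by giving full demand to the $\min\{k,|S\cap W|\}$ vertices of largest degree in $S\cap W$. The two sets thus have the same values $\zeta_S$, and so the same inequalities (1) and (2). $\square$

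**Remark 3.** Each unit supply can be replaced by an exogenous first-stage arc carrying one unit. The result therefore also covers the location-transportation networks of Atamtürk and Zhang, in which supply nodes have $\bar d_i=h_i=0$.

**Remark 4.** The original reduction puts a large weight $|W|^2$ on each edge and compares $\varsigma$ with the negative threshold $k-|W|^2\binom k2$. Its instances have $\varsigma<0$ whenever $H$ has an edge, so it concerns finding a most violated inequality. The reduction above needs no large weight, and its threshold is zero.

## 5. Conclusion

The cut description of the robust first-stage decisions follows from the summation identity (3) and the sign of one partial derivative. The only existence result needed is that a continuous function attains its minimum on a box.

Hardness of separation, for cardinality-restricted and budget uncertainty, follows from counting degrees. In the network of §4, the robust set is a half-line whose endpoint is the largest number of edges spanned by at most $k$ vertices of a given graph.
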